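\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{PhaseLift without Randomness: Stable Recovery of All Signals\\
from $n^{1+o(1)}$ Explicit Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cand\`es and Li proved that PhaseLift recovers every vector in $\R^n$ or $\C^n$ from $O(n)$ Gaussian quadratic equations, with an error of at most a constant times the mean absolute noise. We obtain this error bound without randomness. For all large $n$, a deterministic polynomial-time algorithm produces $n(\log n)^{O(\log\log\log n)}$ equations for which it holds, even if a small constant fraction of the data is corrupted arbitrarily. For any fixed $\varepsilon>0$, the constant in the bound can be brought within a factor $2+\varepsilon$ of the best that the program attains on any normalized system, of any size. For any fixed $\gamma>0$, we also get these guarantees with high probability from $O(n)$ equations and $n^\gamma$ random bits. We do not construct $O(n)$ equations deterministically. We prove that doing so with a bounded stability constant is equivalent to making Kashin's theorem on Euclidean sections of $\ell_1$ explicit.
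\end{abstract}

\section{Introduction}

Let $\K$ be $\R$ or $\C$. In phase retrieval, an unknown $x_0\in\K^n$ is observed through
\begin{equation}\label{eq:data}
b_i=|a_i^*x_0|^2+w_i,\qquad i=1,\dots,m,
\end{equation}
where the $a_i\in\K^n$ are known and $w\in\R^m$ is noise. PhaseLift \cite{CSV} treats these as linear equations in the matrix $x_0x_0^*$. With $\cA(X)=(a_i^*Xa_i)_{i\le m}$, the version introduced by Cand\`es and Li reads
\begin{equation}\label{eq:PL}
\text{minimize}\quad\|\cA(X)-b\|_1\qquad\text{subject to}\quad X\succeq0.
\end{equation}

\begin{theorem}[\cite{CL}]\label{thm:CL}
Let the $a_i$ be independent standard Gaussian vectors and $m\ge c_0n$. Outside an event of probability $O(e^{-cm})$, for all $x_0$ and $w$, every solution $\hat X$ of \eqref{eq:PL} satisfies
\begin{equation}\label{eq:CL}
\|\hat X-x_0x_0^*\|_F\le C_0\,\frac{\|w\|_1}{m}.
\end{equation}
Here $c_0,c,C_0$ are positive numerical constants.
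\end{theorem}

The constant $C_0$ is meaningful only when the scale of the $a_i$ is fixed. We call a system \emph{normalized} if $m^{-1}\sum_i\|a_i\|_2^2\le n$, and \emph{tight} if $m^{-1}\sum_ia_ia_i^*=I$. Tight systems are normalized, and Gaussian systems are tight in expectation.

Theorem \ref{thm:CL} uses on the order of $n^2$ random variables, and considerable work has gone into using fewer. Gross, Krahmer and Kueng \cite{GKK} sample the $a_i$ from spherical designs. Kueng, Rauhut and Terstiege \cite{KRT} show that $O(n\log n)$ independent samples from a $4$-design recover all signals. For a fixed signal, $O(\log n)$ random diffraction masks suffice \cite{HL}. All these schemes consume more than $n$ random bits. Among deterministic systems, that of Kech \cite{Kech} makes PhaseLift exact with $5n-6$ vectors, but does not come with a dimension-free stability constant. Measuring an entire $4$-design does give such a constant \cite{AE}, at the price of at least quadratically many equations. We know of no earlier deterministic normalized system of subquadratic size that satisfies \eqref{eq:CL} with $C_0$ bounded. Three questions remain.
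\begin{itemize}
\item[] \emph{Can \eqref{eq:CL} hold for an explicit system with nearly linearly many equations?}
\item[] \emph{How small can $C_0$ be, and does explicitness make it worse?}
\item[] \emph{How much randomness is needed if we insist on $m=O(n)$?}
\end{itemize}

The benchmark for the second question is
\[
\mu_n=\min\bigl\{\E|g^*Hg|:\ H=H^*,\ \|H\|_F=1,\ H\text{ has at most one negative eigenvalue}\bigr\},
\]
where $g$ is standard Gaussian in $\K^n$, so that $\E gg^*=I$. This number lies between a positive numerical constant and $1$. Gaussian constants of this kind are studied in \cite{SX}. An averaging argument, recalled in Section \ref{sec:limits}, shows that no normalized system, however large, satisfies \eqref{eq:CL} with $C_0<1/\mu_n$.

\begin{theorem}\label{thm:explicit}
For every $\varepsilon\in(0,1)$ there are constants $\delta,C,n_0>0$ and a deterministic polynomial-time algorithm that, given $n\ge n_0$, produces a tight system of
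\[
m\le n\,(\log n)^{C\log\log\log n}
\]
vectors in $\K^n$ with the following properties. For all $x_0\in\K^n$ and $X\succeq0$,
\begin{equation}\label{eq:iso}
m^{-1}\|\cA(X-x_0x_0^*)\|_1\ge(1-\varepsilon)\,\mu_n\,\|X-x_0x_0^*\|_F.
\end{equation}
For all $x_0$ and $w$, every solution of \eqref{eq:PL} satisfies
\begin{equation}\label{eq:main}
\|\hat X-x_0x_0^*\|_F\le\frac{2+\varepsilon}{\mu_n}\ \min_{|S|\le\delta m}\ \frac1m\sum_{i\notin S}|w_i|.
\end{equation}
\end{theorem}

Thus there is no event of failure, and the $\delta m$ largest errors have no effect on the bound, wherever they occur. For Gaussian systems, tolerance of gross errors was proved by Hand \cite{Hand}. Among all normalized systems, the constant in \eqref{eq:iso} is optimal up to the factor $1-\varepsilon$, and the one in \eqref{eq:main} is optimal up to the factor $2+\varepsilon$.

A small amount of randomness brings the number of equations down to $O(n)$.

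\begin{theorem}\label{thm:bits}
For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that the following holds for each fixed $\gamma\in(0,1/16]$ and all $n\ge n_0(\varepsilon,\gamma)$. A polynomial-time algorithm using at most $n^\gamma$ random bits produces, with probability at least $1-\exp(-n^{\gamma/4})$, a tight system of
\[
m\le(1/\gamma)^{C\log\log(1/\gamma)}\;n
\]
vectors in $\K^n$ for which \eqref{eq:iso} and \eqref{eq:main} hold for all signals and all noise vectors.
\end{theorem}

The last result identifies what stands between these two theorems and a deterministic system of linear size. Kashin's theorem \cite{Kashin} provides a constant $A$ and, for each $n$, a subspace $V\subset\R^N$ with
\begin{equation}\label{eq:kashin}
\dim V=n,\qquad N\le An,\qquad\sqrt N\,\|f\|_2\le A\|f\|_1\quad\text{for all }f\in V.
\end{equation}
To our knowledge, it is open whether such subspaces can be constructed deterministically; see \cite{GLR,IS}.

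\begin{theorem}\label{thm:equiv}
For either field $\K$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] For some constant $A$, a deterministic polynomial-time algorithm produces, for every large $n$, an orthonormal basis of a subspace satisfying \eqref{eq:kashin}.
\item[(b)] For some constant $C_0$, a deterministic polynomial-time algorithm produces, for every large $n$, a normalized system of $m\le C_0n$ vectors in $\K^n$ such that \eqref{eq:CL} holds for all $x_0$, all $w$ and all solutions of \eqref{eq:PL}.
\end{enumerate}
\end{theorem}

We prove Theorems \ref{thm:explicit} and \ref{thm:bits} by building systems in which every one-dimensional marginal is close to Gaussian. As a by-product, Theorem \ref{thm:explicit} comes with an explicit embedding of $\ell_2^n$ into $\ell_1^m$ of distortion $1+\varepsilon$, with the same bound on $m$. The best earlier bound that we know for constant distortion is $n2^{O((\log\log n)^2)}$ \cite{Indyk,FHS}.

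Our construction owes much to that literature. Alternating mutually unbiased bases with a regrouping of coordinates is Indyk's idea \cite{Indyk}. Guruswami, Lee and Razborov \cite{GLR} passed the square-root barrier by sum-product estimates and then used spectral expanders for $O(\log\log n)$ rounds. They obtained proportional dimension and distortion $(\log n)^{O(\log\log\log n)}$. Point-line incidences were used to condense distributions by Zuckerman \cite{Zuck}. We follow the plan of \cite{GLR}, but a bounded stability constant requires that almost no mass be lost in any round. We achieve this with $L$ regroupings, every two of which form an expander, so that a round loses a fraction $O(1/L)$ of the mass and multiplies the dimension by $O(L^4)$. Euclidean sections from $n^\gamma$ random bits were found in \cite{GLW,IS}, with constants exponential in $1/\gamma$. The implication (a)$\Rightarrow$(b) combines polarization along an expander, from \cite{ABFM}, with a dual certificate argument as in \cite{CL,DH}. The converse is close to the necessary conditions for stability in \cite{BCMN,FG}.

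\section{Proofs}

We write $[L]=\{1,\dots,L\}$, and $\|H\|_*$ for the nuclear norm. The letters $c,C$ denote positive constants that may change from line to line; subscripts indicate what they depend on. An algorithm produces a real number if it computes any requested number of digits in time polynomial in $n$ and that number. We use four known facts.

\begin{enumerate}
\item[(F1)] \emph{Weil's bound.} If $p$ is prime and $P\in\F_p[s]$ is nonconstant of degree at most $r<p$, then $|\sum_se^{2\pi iP(s)/p}|\le(r-1)\sqrt p$.
\item[(F2)] \emph{Incidences} \cite{SdZ}. If $p$ is prime and $b\le p^{4/3}$, then at most $b$ points and at most $b$ lines in $\F_p^2$ have at most $Cb^{22/15}$ incidences.
\item[(F3)] \emph{Primes} \cite{Ingham}. For large $x$, the interval $[x,x+x^{2/3}]$ contains a prime. So if $r\ge1$ and $x=N^{1/(r+1)}\ge\max(C,r^3)$, there is a prime $p\in[x,(1+1/r)x]$, and it satisfies $N\le p^{r+1}\le4N$.
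\item[(F4)] \emph{Expanders} \cite[Section 8]{HLW}. For every square $N$ there is an explicit $8$-regular multigraph on $N$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in modulus. Taking powers gives, for each $\lambda\in(0,1)$, a $D$-regular multigraph with $\lambda^{-2}\le D\le(2/\lambda)^C$ whose averaging operator has norm at most $\lambda$ on functions of mean zero.
\end{enumerate}

\subsection{Gaussian marginals imply stability}

Let $a$ be uniformly distributed on $a_1,\dots,a_m$. Call the system \emph{$\eta$-Gaussian} if it is tight and, for every unit vector $x$, the variable $a^*x$ can be coupled with a standard Gaussian $z\in\K$ so that $\E|a^*x-z|^2\le\eta^2$.

\begin{lemma}\label{lem:marginals}
For every $\varepsilon>0$ there is $\eta>0$, independent of $n$ and $m$, such that every $\eta$-Gaussian system satisfies
\[
\frac1m\sum_{i\notin S}|a_i^*Ha_i|-\frac1m\sum_{i\in S}|a_i^*Ha_i|\ \ge\ \E|g^*Hg|-\varepsilon\|H\|_*
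\]
for all Hermitian $H$ and all $S\subset[m]$ with $|S|\le\eta m$.
\end{lemma}

\begin{proof}
Assume $\|H\|_*=1$, and diagonalize $H=\sum_jh_jv_jv_j^*$ with $|h_1|\ge|h_2|\ge\cdots$. Put $\rho=\varepsilon/5$, fix an integer $k\ge2/\rho^2$, and define
\[
Q(a)=\sum_{j\le k}h_j|a^*v_j|^2+\tau,\qquad\tau=\sum_{j>k}h_j,\qquad\varphi(t)=\frac{t}{\max(|t|,\rho)}.
\]
Since $|\varphi|\le1$,
\begin{equation}\label{eq:test}
\E|a^*Ha|\ge\sum_jh_j\,\E\bigl[\varphi(Q(a))\,|a^*v_j|^2\bigr].
\end{equation}

If $\eta$ is small enough in terms of $\varepsilon$, each expectation on the right is within $\rho$ of its value for $g$. To see this, note that it involves at most $k+1$ orthonormal directions, and take any sequence of instances with $\eta\to0$. Pass to a subsequence along which the number of directions is constant and the coefficients of $Q$ converge. By the Cram\'er--Wold theorem, the coordinates of $a$ in these directions converge jointly in law to independent standard Gaussians. Their squared moduli are uniformly integrable by the coupling, and $\varphi$ is bounded and continuous. So the difference of the two expectations tends to zero, which proves the uniform statement.

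For $g$, the coordinates with $j>k$ are independent of $Q(g)$. The right side of \eqref{eq:test} therefore equals $\E[\varphi(Q(g))Q(g)]\ge\E|Q(g)|-\rho$. Moreover,
\[
\E|g^*Hg-Q(g)|^2\le2\sum_{j>k}h_j^2\le2/k\le\rho^2.
\]
Together these give $\E|a^*Ha|\ge\E|g^*Hg|-3\rho$.

Finally, the coupling, the Cauchy--Schwarz inequality and $\E|z|^4\le3$ give
\[
\frac1m\sum_{i\in S}|a_i^*v_j|^2\le\bigl(\eta+(3\eta)^{1/4}\bigr)^2\le\rho
\]
for small $\eta$. Hence $m^{-1}\sum_{i\in S}|a_i^*Ha_i|\le\rho$, and we subtract this twice.
\end{proof}

\begin{corollary}\label{cor:stable}
For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that every $\eta$-Gaussian system satisfies \eqref{eq:iso} and \eqref{eq:main} with $\delta=\eta$.
\end{corollary}

\begin{proof}
The first two absolute moments of a Gaussian quadratic form are comparable, so
\[
\E|g^*Hg|\ge c\,(\E|g^*Hg|^2)^{1/2}\ge c\,\bigl((\tr H)^2+\|H\|_F^2\bigr)^{1/2}.
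\]
In particular $\mu_n\ge c$. If $X\succeq0$, then $H=X-x_0x_0^*$ has at most one negative eigenvalue, and so $\|H\|_*\le|\tr H|+2\|H\|_F\le C\E|g^*Hg|$. Lemma \ref{lem:marginals}, applied with $\varepsilon/(3C)$, yields for $|S|\le\eta m$
\begin{equation}\label{eq:split}
\frac1m\sum_{i\notin S}|a_i^*Ha_i|-\frac1m\sum_{i\in S}|a_i^*Ha_i|\ge(1-\varepsilon/3)\,\mu_n\|H\|_F.
\end{equation}
The case $S=\emptyset$ gives \eqref{eq:iso}. If $X$ solves \eqref{eq:PL}, then $\|\cA(H)-w\|_1\le\|w\|_1$. By the triangle inequality, the left side of \eqref{eq:split} is then at most $2m^{-1}\sum_{i\notin S}|w_i|$. Since $2/(1-\varepsilon/3)\le2+\varepsilon$, we obtain \eqref{eq:main}.
\end{proof}

To produce Gaussian marginals, it is enough to spread out every vector. Call a linear isometry $\Phi:\C^n\to\C^N$ \emph{$(K,\eta)$-flat}, where $K\ge1$, if for every unit $x$ there is $f\in\C^N$ with
\[
\|f\|_2\le1,\qquad\|f\|_\infty^2\le K/N,\qquad\|\Phi x-f\|_2\le\eta.
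\]
We call $f$ an approximant. Padding with zeros multiplies $K$ and $N$ by the same factor.

\begin{lemma}\label{lem:gauss}
Fix $\eta\in(0,1)$. From a $(K,\eta)$-flat isometry $\Phi:\C^n\to\C^N$, one can compute a $5\eta$-Gaussian system of at most $(2K)^{C_\eta}N$ vectors in $\K^n$, deterministically and in time polynomial in $K$ and $N$.
\end{lemma}

\begin{proof}
After padding by a factor of at most $4$, assume that $N$ is a square. We will choose a small $\rho$ and a large integer $t$, depending only on $\eta$. Take the graph of (F4) with $\lambda=\rho/\sqrt K$, and list the neighbors of a vertex $v$ as $v_1,\dots,v_D$. Let $\xi_1,\dots,\xi_D$ be $t$-wise independent and uniform on $\{\pm1,\pm i\}$. Evaluating polynomials of degree less than $t$ over a field of characteristic $2$ realizes them on a uniform sample space of size at most $(4D)^t$. For a uniform vertex $v$, independent of $\xi$, set
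\[
Z_f=\sqrt{N/D}\,\sum_{k=1}^D\xi_kf(v_k),\qquad f\in\C^N.
\]
Then $\E|Z_f|^2=\|f\|_2^2$ and $\E Z_f^2=0$. The formula $a^*x=Z_{\Phi x}$ defines one vector $a\in\C^n$ for each pair $(v,\xi)$. This system is tight and has the required size.

Let $f$ be an approximant of $\Phi x$. The coefficients of the $\xi_k$ in $Z_f$ have modulus at most $\sqrt{K/D}\le\rho$. The sum of their squared moduli is a function of $v$ with mean $\|f\|_2^2$ and variance at most $\lambda^2N\sum_v|f(v)|^4\le\lambda^2K=\rho^2$.

Consider any sequence of instances with $\rho\to0$, $t\to\infty$ and $\|f\|_2\to s$. For all but a vanishing fraction of the vertices $v$, the conditional variance of $Z_f$ is $s^2+o(1)$. Each fixed conditional moment eventually equals that of a sum of fully independent terms, and therefore converges to the corresponding moment of $sz$. So $Z_f\to sz$ in law. The second moments also converge, so there are couplings whose $L^2$ distance tends to zero. It follows that $\rho$ and $t$ can be fixed so that $Z_f$ is always within $\eta$ of $\|f\|_2z$ in $L^2$, under a suitable coupling. Since $\E|Z_{\Phi x}-Z_f|^2\le\eta^2$ and $1-\eta\le\|f\|_2\le1$, the complex system is $3\eta$-Gaussian.

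For $\K=\R$, use the vectors $\sqrt2\operatorname{Re}a$. They are tight because $\E Z_{\Phi x}^2=0$, and they are $3\sqrt2\,\eta$-Gaussian.
\end{proof}

\subsection{Explicit flat isometries}

We build flat isometries by composition. At each stage we apply an isometry to the current approximant and then discard a part of small norm. The total error is at most the sum of the discarded norms. When a map is applied separately to blocks of coordinates, the squared errors of the blocks add, so a relative error bound for one block holds for the whole vector.

The first ingredient is the standard uncertainty principle for mutually unbiased bases.

\begin{lemma}\label{lem:chirp}
Let $p$ be an odd prime and $L\le p$. There is an explicit isometry $M:\C^p\to\C^{Lp}$ such that, for every unit $x$, discarding coordinates of total squared modulus at most $2/L$ from $Mx$ leaves a vector $f$ with $\|f\|_\infty^2\le p^{-1/2}$.
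\end{lemma}

\begin{proof}
For $l\in[L]$ and $y\in\F_p$, set
\[
(Mx)(l,y)=(Lp)^{-1/2}\sum_{s\in\F_p}x(s)\,e^{2\pi i(ls^2+ys)/p}.
\]
The rows of $\sqrt LM$ form $L$ orthonormal bases. By (F1), two different rows have inner product at most $p^{-1/2}$ in modulus. So the Gram matrix of any $\lfloor\sqrt p\rfloor$ of them has norm at most $2$. Discard the $\lfloor\sqrt p\rfloor$ largest coordinates of $Mx$. Each remaining coordinate has squared modulus at most $1/(\lfloor\sqrt p\rfloor+1)$.
\end{proof}

The second ingredient regroups coordinates along the moment curve $\Gamma(s)=(s,s^2,\dots,s^r)$ in $\F_p^r$, where $2\le r<p$. For $L\le p$ and $f:\F_p^r\times\F_p\to\C$, define
\[
(Tf)(l,y,s)=L^{-1/2}f(y-l\Gamma(s),s),\qquad(l,y,s)\in[L]\times\F_p^r\times\F_p.
\]
The map $T$ is an isometry. We view $Tf$ as $Lp^r$ blocks of length $p$, indexed by $(l,y)$. For $b>0$, let $I(b)$ be the largest value of
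\[
\#\{(y,s):\ y\in B,\ y+l\Gamma(s)\in B'\}
\]
over all $l\ne0$ in $\F_p$ and all $B,B'\subset\F_p^r$ of size at most $b$.

\begin{lemma}\label{lem:regroup}
If $\|f\|_2\le1$, the blocks of $Tf$ with squared norm above $1/(Lb)$ have total squared norm at most
\[
1/L+L\,\|f\|_\infty^2\,I(b).
\]
Furthermore, $I(b)\le b^2p^{1-r}+rb\sqrt p$. If $r=2$ and $b\le p^{4/3}$, then also $I(b)\le Cb^{22/15}$.
\end{lemma}

\begin{proof}
Let $B_l$ be the set of $y$ for which block $(l,y)$ exceeds the threshold. The blocks with a given $l$ have total squared norm at most $1/L$, so $|B_l|\le b$. Let $\nu(x,s)$ count the $l\in[L]$ with $x+l\Gamma(s)\in B_l$. The quantity to be bounded is $L^{-1}\sum|f|^2\nu$. Now $\nu\le1+\nu(\nu-1)$. Each ordered pair $l\ne l'$ contributes at most $I(b)$ to $\sum\nu(\nu-1)$, as the substitution $y=x+l\Gamma(s)$ shows. This proves the first claim.

By (F1), the nontrivial Fourier coefficients of the counting measure on the curve $l\Gamma$ have modulus at most $r\sqrt p$. Parseval's identity gives the first bound on $I(b)$.

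When $r=2$, the relation $y'=y+l\Gamma(s)$ determines $s$, and it has a solution exactly when
\[
y_2'-(y_1')^2/l=-(2y_1/l)\,y_1'+(y_2+y_1^2/l).
\]
This is an incidence between the point $(y_1',\,y_2'-(y_1')^2/l)$ and a line determined by $y$. Different $y'$ give different points and different $y$ give different lines, so (F2) applies.
\end{proof}

The spectral bound in Lemma \ref{lem:regroup} gains a factor of about $\sqrt p$, and Lemma \ref{lem:chirp} falls short of perfect flatness by the same factor. Combining just these two therefore makes no progress. The incidence bound lets us improve the exponent in Lemma \ref{lem:chirp}.

\begin{lemma}\label{lem:inner}
Let $L\ge2$ and $d\ge L^8$. There is an explicit isometry $\Psi$ from $\C^d$ into a space of dimension at most $16L^3d$ such that, for every unit $x$, the vector $\Psi x$ is within $C/\sqrt L$ of some $f$ with $\|f\|_2\le1$ and
\[
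\|f\|_\infty^2\le L\,d^{-1/2-1/132}.
\]
\end{lemma}

\begin{proof}
Pad to a prime length $p_0\in[d,2d]$ and apply Lemma \ref{lem:chirp}. This gives an approximant whose squared entries are at most $d^{-1/2}$. Next choose a prime $p$ with $Lp_0\le p^3\le8Lp_0$, and note that $p\ge L^3$. Pad to length $p^3$ and apply $T$ with $r=2$. Take
\[
b=(\sqrt d/L^2)^{15/22}\le p^{45/44}.
\]
By Lemma \ref{lem:regroup}, after discarding squared norm at most $C/L$, every block has squared norm at most $1/(Lb)$. Finally apply Lemma \ref{lem:chirp} to each block. The squared entries of the resulting approximant are at most
\[
\frac1{Lb\sqrt p}\le L\,d^{-15/44-1/6}=L\,d^{-67/132}.
\]
The final dimension is $L^2p^3\le16L^3d$.
\end{proof}

\begin{lemma}\label{lem:round}
There is a numerical constant $C_1$ with the following property. Let $L\ge2$ and $N\ge3$, and let $\Phi:\C^n\to\C^N$ be $(K,\eta)$-flat with $(L\log N)^{C_1}\le K\le N$. Then composing $\Phi$ with an explicit isometry gives a $(K^{1-1/600},\,\eta+C_1/\sqrt L)$-flat isometry into a space of dimension at most $64L^4N$.
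\end{lemma}

\begin{proof}
Put $r=\lceil\log N/\log K\rceil+1$. Then $2\le r\le\log N+2$ and $K^{1/4}\le N^{1/(r+1)}\le K$. For large $C_1$, (F3) gives a prime $p$ with
\[
N\le p^{r+1}\le4N,\qquad K^{1/4}\le p\le2K,\qquad p>\max(r,L^8).
\]
Pad to length $p^{r+1}$ and apply $T$. An approximant $f$ of $\Phi x$ has $\|f\|_\infty^2\le4Kp^{-r-1}$. With $b=p^{r+1/2}/(rKL^2)$, the spectral bound gives
\[
\|f\|_\infty^2\,I(b)\le\frac{4p}{r^2KL^4}+\frac4{L^2}\le\frac5{L^2}.
\]
So after discarding squared norm at most $6/L$, all blocks have squared norm at most $1/(Lb)$.

Apply Lemma \ref{lem:inner} with $d=p$ to each block. The new dimension is $N'\le16L^4p^{r+1}\le64L^4N$, and the new approximant $f'$ satisfies
\[
N'\|f'\|_\infty^2\le16L^4p^{r+1}\cdot\frac{p^{-1/2-1/132}}{b}=16rL^6Kp^{-1/132}\le16rL^6K^{1-1/528}.
\]
This is at most $K^{1-1/600}$ when $C_1$ is large.
\end{proof}

\begin{corollary}\label{cor:flat}
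Fix $\eta\in(0,1)$ and let $n\ge n_0(\eta)$. If $u\ge16$ and $n^{1/u}\ge(\log n)^{3C_1}$, one can compute in deterministic polynomial time an $(n^{1/u},\eta)$-flat isometry $\C^n\to\C^N$ with
\[
N\le n\,u^{C_\eta\log\log u}.
\]
\end{corollary}

\begin{proof}
Put $J=\lceil600\log u\rceil$ and $L=\lceil(C_1J/\eta)^2\rceil$. Start from the identity, which is $(n,0)$-flat, and apply Lemma \ref{lem:round} until $K\le n^{1/u}$. This takes at most $J$ rounds. The total error is at most $\eta$, and the dimension never exceeds $n(64L^4)^J$, which gives the stated bound.

It remains to check the hypothesis of the lemma. Since $u\le\log n$, for large $n$ we have $L\le\log n$ and $N\le n^2$ throughout. Before each round, therefore,
\[
(L\log N)^{C_1}\le(\log n)^{3C_1}\le n^{1/u}<K\le n\le N.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:explicit} and \ref{thm:bits}}

Choose $\eta=\eta(\varepsilon)$ so that Corollary \ref{cor:stable} applies to all $20\eta$-Gaussian systems.

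\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Apply Corollary \ref{cor:flat} with $u=\log n/(3C_1\log\log n)$. It gives a $((\log n)^{3C_1},\eta)$-flat isometry into dimension at most $n(\log n)^{C_\eta\log\log\log n}$. Lemma \ref{lem:gauss} turns it into a $5\eta$-Gaussian system, at the cost of a further factor $(\log n)^{C_\eta}$. Corollary \ref{cor:stable} finishes the proof.
\end{proof}

For $\K=\R$, the coupling also shows that $m^{-1}\sum_i|a_i^*x|$ is within $5\eta$ of $\sqrt{2/\pi}$ for every unit $x$. With $\eta$ small, this is the embedding into $\ell_1^m$ announced in the introduction.

For Theorem \ref{thm:bits}, we stop the iteration after a bounded number of rounds and finish with two small random matrices. They are applied before and after a regrouping, as in the zig-zag product \cite{RVW}.

\begin{proof}[Proof of Theorem \ref{thm:bits}]
Let $A$ be a large integer depending only on $\eta$. Let $G$ be a $q\times d$ matrix of independent random signs, where $Ad\le q\le2Ad$. By \cite[Theorem 5.39]{Ver}, the singular values of a $k\times d$ sign matrix with $k\ge d$ lie within $C\sqrt d+t$ of $\sqrt k$, except with probability $2e^{-ct^2}$. Apply this to $G$ and to its at most $(2eA)^d$ submatrices with $d$ rows. Except with probability $4e^{-d}$, the least singular value of $G$ is at least $\sqrt q/2$, and all these submatrices have norm at most $C\sqrt{d\log A}$. On this event, $G(G^*G)^{-1/2}:\C^d\to\C^q$ is an isometry in which any $d$ rows form a matrix of norm at most $C\sqrt{(\log A)/A}\le\eta$. Discarding the $d$ largest coordinates, we conclude that
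\begin{equation}\label{eq:small}
\text{the image of each $x$ is within $\eta\|x\|_2$ of a vector with squared entries at most $\|x\|_2^2/d$.}
\end{equation}

Corollary \ref{cor:flat} with $u=7/\gamma$ gives a $(K,\eta)$-flat isometry $\Phi:\C^n\to\C^N$, where $K=n^{\gamma/7}$ and $N\le(1/\gamma)^{C_\eta\log\log(1/\gamma)}n$. Put $r+1=\lfloor\log(2AN)/(2\log K)\rfloor$. Then $r\ge2$, and $r$ stays bounded as $n\to\infty$. By (F3), there is a prime $p$ with
\[
2AN\le p^{r+1}\le8AN,\qquad K^2\le p\le2K^3.
\]
Let $d=\lfloor p/A\rfloor$, so that $p^rd\ge N$. Pad, and arrange the coordinates in blocks of length $d$ indexed by $y\in\F_p^r$. For an approximant of $\Phi x$, let $\beta(y)$ be the squared norm of block $y$. Then
\[
\sum_y\beta(y)\le1,\qquad\beta(y)\le dK/N\le8Kp^{-r}.
\]

First apply one random isometry $\C^d\to\C^p$, the same for all blocks. By \eqref{eq:small}, with a further error $\eta$ we get an approximant $f$ on $\F_p^r\times\F_p$ satisfying $|f(y,s)|^2\le2A\beta(y)/p$.

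Next regroup $f$ into the blocks $(f(y-\Gamma(s),s))_{s\in\F_p}$. The new block $y$ has squared norm at most $2A\beta'(y)$, where $\beta'(y)=p^{-1}\sum_s\beta(y-\Gamma(s))$. Let $\bar\beta\le p^{-r}$ be the mean of $\beta$. By the Cauchy--Schwarz inequality, Parseval's identity and (F1),
\[
\|\beta'-\bar\beta\|_1\le p^{r/2}\cdot\frac r{\sqrt p}\,\|\beta\|_2\le r\sqrt{8K/p}\le r\sqrt{8/K}.
\]
Where $\beta'>2p^{-r}$, we have $\beta'\le2(\beta'-\bar\beta)$. These blocks therefore have total squared norm at most $4Ar\sqrt{8/K}$, which is at most $\eta^2$ for large $n$. Discard them. Each remaining block has squared norm at most $4Ap^{-r}$.

Finally apply a second random isometry $\C^p\to\C^{Ap}$ to all blocks. By \eqref{eq:small}, with a further error $\eta$, all squared entries are at most $4Ap^{-r-1}$. The whole composition is thus a $(4A^2,4\eta)$-flat isometry into dimension $Ap^{r+1}\le8A^2N$. Lemma \ref{lem:gauss} turns it into a $20\eta$-Gaussian system of size at most $C_\eta N$, to which Corollary \ref{cor:stable} applies.

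For large $n$, the two sign matrices use at most $2Ap^2\le8An^{6\gamma/7}\le n^\gamma$ bits. The probability of failure is at most $8e^{-d}\le\exp(-n^{\gamma/4})$, since $d\ge n^{2\gamma/7}/(2A)$.
\end{proof}

\subsection{Limits to further improvement}\label{sec:limits}

Suppose that a system satisfies \eqref{eq:CL} for all signals, noise vectors and solutions. A Hermitian $H$ with at most one negative eigenvalue can be written as $X-x_0x_0^*$ with $X\succeq0$. For the noise $w=\cA(H)$, the matrix $X$ fits the data exactly and so solves \eqref{eq:PL}. Therefore
\begin{equation}\label{eq:necessary}
\|H\|_F\le C_0\,m^{-1}\|\cA(H)\|_1\qquad\text{for all such }H.
\end{equation}
Now let $H$ attain $\mu_n$, and let $U$ be a Haar orthogonal or unitary matrix. The length and direction of $g$ are independent, so a normalized system satisfies
\[
\E\,m^{-1}\|\cA(UHU^*)\|_1=\frac1{mn}\sum_i\|a_i\|_2^2\ \E|g^*Hg|\le\mu_n.
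\]
Hence $C_0\ge1/\mu_n$, and the constant in \eqref{eq:iso} can never exceed $\mu_n$. Averaging of this kind is used for condition numbers in \cite{XXX}.

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
\emph{(b) implies (a).} For orthonormal $u,v$, apply \eqref{eq:necessary} to $H=uv^*+vu^*$. This gives
\begin{equation}\label{eq:overlap}
\frac1m\sum_i|a_i^*u|\,|a_i^*v|\ge\frac1{\sqrt2\,C_0}.
\end{equation}
The matrix $m^{-1}\sum_ia_ia_i^*$ has trace at most $n$, so at least half of its eigenvalues are at most $2$. Approximate diagonalization therefore finds a subspace $V_0$ of dimension at least $n/2$ on which $m^{-1}\sum_i|a_i^*u|^2\le3\|u\|_2^2$.

Take a unit $u\in V_0$, put $f=(a_i^*u)_{i\le m}$, and let $S$ index the $\lfloor n/4\rfloor$ largest entries of $f$ in modulus. For $n\ge8$, there is a unit $v\in V_0$ orthogonal to $u$ and to all $a_i$ with $i\in S$. Then \eqref{eq:overlap} gives $\max_{i\notin S}|f_i|\ge1/(3C_0)$, so at least $n/4$ entries of $f$ are this large. Thus
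\[
\|f\|_1\ge\frac n{12C_0}\ge\frac m{12C_0^2},\qquad\|f\|_2\le\sqrt{3m}.
\]
The map $u\mapsto f$ is therefore well conditioned on $V_0$, and its image satisfies the norm inequality in \eqref{eq:kashin}. If $\K=\C$, identify $\C^m$ with $\R^{2m}$; this preserves the $\ell_2$ norm and does not decrease the $\ell_1$ norm. Running the construction in dimension $2n$ and keeping an $n$-dimensional subspace proves (a).

\medskip
\emph{(a) implies (b).} In this part, constants may depend on $A$. Pad so that $N$ is a square, rescale, and complexify if $\K=\C$. The rows of the basis matrix then give vectors $u_1,\dots,u_N\in\K^n$ and a constant $\kappa>0$ with
\[
\frac1N\sum_iu_iu_i^*=I,\qquad\frac1N\sum_i|u_i^*x|\ge\kappa\|x\|_2\quad\text{for all }x\in\K^n.
\]
By the Paley--Zygmund inequality, for each $x$,
\begin{equation}\label{eq:PZ}
|u_i^*x|\ge\kappa\|x\|_2/2\quad\text{for at least a fraction $\kappa^2/4$ of the indices $i$.}
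\end{equation}
Take the graph of (F4) with a small constant $\lambda$, to be chosen below. For each directed edge $(i,j)$, measure with $u_i$ and with the vectors $(u_i+\omega u_j)/\sqrt2$, where $\omega$ ranges over $\{\pm1\}$ if $\K=\R$, and over the fourth roots of unity if $\K=\C$. This system is tight and has $O(n)$ vectors. Write $H_{ij}=u_i^*Hu_j$, and define
\[
[H]=\E_{(i,j)}\bigl(|H_{ii}|+|H_{jj}|+|H_{ij}|\bigr),
\]
where the average is over directed edges. By polarization, $[H]\le Cm^{-1}\|\cA(H)\|_1$. If $H\succeq0$, then $[H]\le3\tr H$.

Fix orthonormal $x,h$, and put $\zeta_i=(u_i^*x,u_i^*h)\in\K^2$ and $R=4/\kappa$. We claim that at least a constant fraction of the edges satisfy
\begin{equation}\label{eq:good}
\|\zeta_i\|_2\le R,\qquad\|\zeta_j\|_2\le R,\qquad|\det(\zeta_i,\zeta_j)|\ge\kappa^2/8.
\end{equation}
By Markov's inequality, at most a fraction $\kappa^2/8$ of the indices have $\|\zeta_i\|_2>R$. By \eqref{eq:PZ}, at least a fraction $\kappa^2/8$ therefore have $\kappa/2\le\|\zeta_i\|_2\le R$. Cover this annulus by a bounded number of balls of radius $\kappa^2/(8R)$ with centers in the annulus. One ball, with center $\zeta$, contains $\zeta_i$ for all $i$ in a set $B$ of density at least $c$.

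The numbers $\det(\zeta,\zeta_j)$ have the form $u_j^*x'$ with $\|x'\|_2=\|\zeta\|_2\ge\kappa/2$. By \eqref{eq:PZ} again, there is a set $B'$ of density at least $\kappa^2/8$ on which $|\det(\zeta,\zeta_j)|\ge\kappa^2/4$ and $\|\zeta_j\|_2\le R$. Every pair in $B\times B'$ satisfies \eqref{eq:good}. If $\lambda$ is small enough in terms of $\kappa$, the expander mixing lemma shows that a constant fraction of the edges lie in $B\times B'$. This proves the claim.

Now let $H=\hat X-x_0x_0^*$. Choose a unit vector $x$ whose span contains $x_0$, and put
\[
P=I-xx^*,\qquad H_1=PHP\succeq0,\qquad H_0=H-H_1.
\]
With $f_i=u_i^*x$, define for each edge
\[
d_{ij}=\frac{\overline{f_j}\,u_i-\overline{f_i}\,u_j}{\sqrt{|f_i|^2+|f_j|^2}},
\]
and set $d_{ij}=0$ if the denominator vanishes. Then $d_{ij}^*x=0$. For every unit $h\perp x$, the claim gives $\E_{(i,j)}|d_{ij}^*h|^2\ge c$. Summing over the eigenvectors of $H_1$, we obtain
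\[
c\,\tr H_1\le\E_{(i,j)}d_{ij}^*H_1d_{ij}=\E_{(i,j)}d_{ij}^*Hd_{ij}\le[H].
\]
The matrix $H_0$ is supported on the span of $x$ and some unit $h\perp x$. Let $M_0$ be its $2\times2$ matrix in this basis. The entries $u_k^*H_0u_l$ with $k,l\in\{i,j\}$ form the matrix $ZM_0Z^*$, where $Z$ has rows $\zeta_i$ and $\zeta_j$. On the edges satisfying \eqref{eq:good}, $Z$ has a bounded inverse. Consequently,
\[
c\,\|H_0\|_F\le[H_0]\le[H]+3\tr H_1.
\]
The last two displays give $\|H\|_F\le\|H_0\|_F+\tr H_1\le Cm^{-1}\|\cA(H)\|_1$. Since $\hat X$ solves \eqref{eq:PL}, we have $\|\cA(H)\|_1\le2\|w\|_1$, and \eqref{eq:CL} follows.
\end{proof}

\end{document}
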